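# Deployment Efficient Exploration with Bounded Logs: A Superlinear Lower Bound for Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A linear Markov decision process (MDP) with horizon $H$ can be learned with $H$ deployments and polynomially many trajectories, by an algorithm that stores observed states and returns to them later. We ask what happens when each trajectory must be reduced to $b$ bits, or to a locally private message, by a rule fixed at the start of its deployment. We show that even $\tilde O(H)$ deployments are then not enough. For feature dimension $d=H$ and any polynomial $b$, we construct linear MDPs on which every learner that uses $H^k$ trajectories needs $H^{1+\Omega(1/k)}$ deployments. The bound allows known rewards and randomized, history-dependent policies. The instances have exponentially many actions, and their states are too long to fit in a log. Conversely, for every fixed $\alpha>0$, we show that any linear MDP with a given reward can be learned from polynomially many logs of $\tilde O(d^2)$ bits in $\tilde O(H(dH)^\alpha)$ deployments. This algorithm needs no reachability assumption, but we claim neither privacy nor computational efficiency for it. Thus, when $d=H$, polynomial samples and logs can bring the exponent of $H$ arbitrarily close to one, but never to one.

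## 1 Introduction

Deployment efficient reinforcement learning (RL) models systems in which a policy is slow to change but can be run on many users at once. Such systems often cannot keep everything that the policy sees. A recommender may inspect a large candidate set and record only a few scores. A medical device may be allowed to send only a privatized summary. The choice of what to record is then part of the deployment, and changing it takes another one.

When whole trajectories are kept, the deployment complexity of linear MDPs is understood. Huang et al. (2022) showed that $\tilde\Omega(H)$ deployments are necessary. They and Qiao & Wang (2022) obtained $O(H)$ under reachability or explorability assumptions. Anonymous (n.d.) removed these assumptions with an algorithm that uses $H$ deployments and polynomially many trajectories.

That algorithm relies on stored states. Before exploring a layer, it solves many offline planning and evaluation problems. In these problems it evaluates newly computed value functions at states collected in earlier deployments. In a tabular MDP a state fits in a few bits, so this is harmless. In a linear MDP, the length of a state is not controlled by $d$ or $H$. This raises the following question:

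*Can linear MDPs be learned with $\tilde O(H)$ deployments and polynomially many trajectories if only polynomially many bits are kept from each trajectory?*

**Our Contribution.** The answer is no, and we show that the failure is by a small power of $H$.

**Theorem 1** (Informal version of Theorem 5). *Fix $k\ge1$, let $d=H$ be large, and let $b$ be at most a fixed polynomial in $H$. There is a family of linear MDPs with a known reward on which any learner with $b$-bit logs and at most $H^k$ trajectories needs $H^{1+1/(122k)}$ deployments to find a $1/2$-optimal policy with probability $1/2$. With $O(H)$ deployments, it needs $H^{\Omega(\log H)}$ trajectories. The same holds for locally private logs of any length, for any constant pure privacy parameter.*

The family depends on $b$ and has exponentially many actions. Its states and actions have $O(b\,d^{2/11}\log d)$ bits. Lengthening the logs by a small polynomial factor would therefore let a learner store transitions and run the $H$-deployment algorithm on this family.

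The exponent in Theorem 1 tends to one as $k$ grows. Our second result shows that it must.

**Theorem 2** (Informal version of Theorem 6). *For every fixed $\alpha>0$, there is an algorithm that finds an $\epsilon$-optimal policy in any linear MDP with a given reward. It uses $\tilde O(H(dH)^\alpha)$ deployments, polynomially many trajectories and logs of $\tilde O(d^2)$ bits.*

The degree of this polynomial depends on $\alpha$, and is much larger than the degree that Theorem 1 forces. We do not determine the optimal degree.

Section 2 discusses related work, Section 3 defines the model, and Section 4 explains the ideas. Section 5 gives the hard instances and the algorithm. Section 6 states both theorems and proves the lower bound. The upper bound is proved in the appendix.

## 2 Related Work

**Deployment Efficiency.** Huang et al. (2022) proved lower bounds of $\Omega(dH)$ for deterministic policies and $\tilde\Omega(H)$ for arbitrary policies. Barnea et al. (2026) identified a threshold at $H$ phases for tabular multi-agent exploration. Johnson et al. (2023) proved dimension-dependent lower bounds on batches in discounted problems, under realizability assumptions weaker than the linear MDP assumption. We know of no earlier lower bound for linear MDPs that is superlinear in $H$ and allows arbitrary policies. By Anonymous (n.d.), there is none when whole trajectories are kept.

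**Private and Federated RL.** Luyo et al. (2021) gave a jointly private algorithm for linear MDPs, and described obstacles to local privacy. Liang et al. (2026) studied federated RL with linear function approximation, with communication logarithmic in the number of episodes. Salgia & Chi (2024) proved communication lower bounds for a class of federated Q-learning algorithms. Our lower bound applies to all learners in its model, and comes from the need to explore.

**Interaction under Information Constraints.** Kasiviswanathan et al. (2011) and Dagan & Feldman (2020) separated interactive from non-interactive locally private learning. Lemma 7 is a version of the hide-and-seek bound of Shamir (2014) for limited independence. Revealing one hidden symbol per round is an idea from pointer chasing (Nisan & Wigderson, 1993). A single backward chase through an MDP costs only $H$ rounds. The new feature of our construction is that exploration forces the chase to be repeated at many scales.

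**Technical Comparison with Existing Algorithms.** Our algorithm takes layer-by-layer exploration and the truncation of infrequent directions from Anonymous (n.d.). It also uses barycentric spanners (Awerbuch & Kleinberg, 2008). Its schedule resembles multilevel checkpointing (Bennett, 1989), and its splitting step resembles the removal of heavy subspaces in Forster decompositions (Diakonikolas et al., 2021). The usual determinant argument builds a policy cover with $\tilde O(d)$ sequential planning calls. We need only $\tilde O(d^\alpha)$ rounds of parallel calls.

## 3 Preliminaries

**Episodic MDPs.** An MDP has finite state and action sets $\mathcal S$ and $\mathcal A$, horizon $H\ge2$, transition kernels $P_h$, rewards $r_h\in[0,1]$ and an unknown initial distribution. The value of a policy is its expected total reward. A policy is $\epsilon$-optimal if its value is within $\epsilon$ of the best. The reward is given to the learner, so our lower bound also applies to reward-free exploration.

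**Assumption 3** (Linear MDP; Jin et al., 2020). *There are known features $\phi_h(s,a)\in\mathbb R^d$ of norm at most $1$ such that $P_h(\cdot\mid s,a)=\mu_h\phi_h(s,a)$ and $r_h(s,a)=\langle\phi_h(s,a),\theta_h\rangle$. Moreover $\|\theta_h\|_2\le\sqrt d$, and $\|\mu_h^\top v\|_2\le\sqrt d$ whenever $\|v\|_\infty\le1$.*

**Bounded Logs.** A *logger* maps a trajectory $\xi$ to a random log $z$ in a finite set, with probability $\mathcal L(z\mid\xi)$. It has *size at most $b$* if

$$\sum_z\max_\xi\mathcal L(z\mid\xi)\le2^b .$$

This is a bound on maximal leakage (Issa et al., 2020). A logger that outputs $b$ bits has size at most $b$. A logger is $\epsilon_0$-locally private if $\mathcal L(z\mid\xi)\le e^{\epsilon_0}\mathcal L(z\mid\xi')$ for all $z,\xi,\xi'$. Its size is then at most $\epsilon_0\log_2e$.

**Definition 4.** *An* experiment *is a policy, possibly randomized and history-dependent, together with a logger. A $(K,N,b)$-learner makes $K$ deployments. In each, it uses earlier logs and private randomness to choose $N$ experiments with loggers of size at most $b$. Each experiment is run on one independent trajectory, and the learner receives the $N$ logs. At the end, the learner outputs a policy.*

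Policies see the full state while they run. A deployment amounts to a mixture policy whose components are assigned to trajectories in advance. Computation and the storage of logs are unrestricted.

**Notations.** We write $P_hv(s,a)=\mathbb E[v(s_{h+1})\mid s_h=s,a_h=a]$. For a measure $x$, $|x|$ is its total mass, $x|_A$ is its restriction to $A$, and $x(v)=\int v\,dx$. The policy $\pi\circ\pi'$ follows $\pi$ and then $\pi'$. TV is total variation distance, and $\tilde O,\tilde\Omega$ hide logarithmic factors.

## 4 Technical Overview

This section is informal.

**Hiding Information from the Logs.** Each layer has a secret key of $L$ symbols. A state offers a random menu of symbols for each position, and the first few symbols of the key are planted in these menus. A bounded log cannot tell whether a symbol was planted unless the logger already knows that symbol.

**Knowledge Moves Backward Slowly.** An action that matches $j<L$ symbols of the key typically leads to a state with $j-1$ planted symbols. Matching none typically kills the trajectory. So $j$ known symbols buy about $j$ steps of survival. To learn symbol $j+1$ at layer $h$, the learner must detect its effect, which requires knowing symbol $j$ at layer $h+1$. Knowledge therefore starts at the deepest layer reached, which we call the frontier, and moves back one layer per deployment.

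**Why a Fast Frontier Is Expensive.** Suppose the frontier advances one layer every $J$ deployments. At distance $x$ behind it, the learner knows about $xJ/(J+1)$ symbols. These carry a trajectory to distance about $x/(J+1)$, where it needs an event of probability $d^{-\Omega(1)}$ to continue. This happens $\log L/\log(J+1)$ times before the trajectory reaches the frontier.

**Refreshing Policies in Few Rounds.** Our algorithm concatenates $k$ policy pieces whose length scales decrease geometrically, and rebuilds long pieces rarely. To rebuild a piece, it splits the states into cells and explores the cells in parallel. The resulting coverage coefficient depends on that of the old pieces, so errors could compound. We avoid this by splitting twice, at consecutive layers. The first split yields a measure that dominates the next layer with a coefficient independent of the old pieces. The second split builds the new piece from that measure.

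## 5 Construction and Algorithms

### 5.1 The hard instances

Let $t\ge32$ be a power of two with $t^{11}+2\le d$. Assume $8\le H\le2^t$ and $1\le b\le2^t$. Set

$$L=\min\{t,\lfloor H/4\rfloor\},\qquad q=t^5,\qquad W=q^t,\qquad \beta=(Lt-1)/q,$$

and let $r$ be the smallest even integer with $r\ge b$. A *symbol* is an element of $\mathbb F_q^t$, which we identify with $\mathbb F_W$. A *menu* is a polynomial of degree less than $r$ over $\mathbb F_W$. For a menu $f$ and a symbol $\sigma$, let $f(\sigma)\in\mathbb F_q$ be the first coordinate of its value at $\sigma$. For a uniformly random menu, these values are uniform and $r$-wise independent.

**States, actions and features.** A state is either the absorbing state $\dagger$ or a tuple $s=(f_1,\dots,f_L)$ of menus. An action is a tuple $p=(p_1,\dots,p_L)$ of symbols.

Read the prefix $p_{\le j}$ as the $jt$ coefficients of a polynomial over $\mathbb F_q$. Let $\chi(p_{\le j})\in\{0,1\}^{q^2}$ be the indicator of its graph. This vector has $q$ ones, and distinct prefixes of the same length share at most $\beta q$ of them. Define

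$$\psi_j(s,p)=\chi(p_{\le j})\cdot\mathbb 1\{f_1(p_1)=\dots=f_j(p_j)=0\},$$

$$\phi_h(s,p)=\Big(0,\ \tfrac1{\sqrt2},\ \tfrac{\psi_1}{\sqrt{2Lq}},\dots,\tfrac{\psi_L}{\sqrt{2Lq}}\Big),\qquad \phi_h(\dagger,p)=(1,0,\dots,0).$$

These vectors have norm at most $1$ and $2+Lq^2\le d$ coordinates. We pad them with zeros. The reward is $1$ at layer $H$ if $s_H\neq\dagger$, and is $0$ otherwise.

**Transitions.** The MDP $\mathcal M_u$ is indexed by keys $u_h=(u_{h,1},\dots,u_{h,L})$ for $h\in[H]$, each consisting of $L$ symbols. Let $\mathcal P_{h,j}$ be the law of $L$ independent uniform menus, conditioned on $f_i(u_{h,i})=0$ for all $i\le j$. We say that $j$ symbols are *planted*. The initial law is $\mathcal P_{1,L}$.

For $s\ne\dagger$ and an action $p$ at layer $h$, put

$$o_j=\frac{\langle\psi_j(s,p),\chi(u_{h,\le j})\rangle}q,\qquad c_j=(L-j)\beta,\qquad T_j=c_j+(1-c_j)o_j .$$

The *match length* $\ell^\circ$ is the largest $j\ge0$ such that $p_i=u_{h,i}$ and $f_i(p_i)=0$ for all $i\le j$. We have $o_j=1$ for $j\le\ell^\circ$ and $0\le o_j\le\beta$ for $j>\ell^\circ$. Hence

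$$T_j=1\quad(j\le\ell^\circ),\qquad c_j\le T_j\le c_{j-1}\le L\beta<1\quad(j>\ell^\circ).\tag{1}$$

In particular $1\ge T_1\ge\dots\ge T_L\ge0$. The MDP draws a hidden *score* $\ell\in\{0,\dots,L\}$ with $\Pr[\ell\ge j]=T_j$. The next state is

- $\dagger$ if $\ell=0$;
- drawn from $\mathcal P_{h+1,\ell-1}$ if $0<\ell<L$;
- drawn from $\mathcal P_{h+1,L}$ if $\ell=L$.

Playing $u_h$ at every layer $h$ has value $1$.

**Verification of Assumption 3.** Let $\|v\|_\infty\le1$, and let $v_\ell$ be the mean of $v(s_{h+1})$ given score $\ell$. For $s\ne\dagger$,

$$P_hv(s,p)=\Big[v_0+\sum_{j=1}^Lc_j(v_j-v_{j-1})\Big]+\sum_{j=1}^L(1-c_j)(v_j-v_{j-1})\,o_j .$$

The bracket is a convex combination of the $v_\ell$. So $P_hv=\langle\phi_h,w\rangle$ for a vector $w$ that is linear in $v$. Its first two coordinates contribute at most $3$ to $\|w\|_2^2$, and each of its $L$ blocks contributes at most $8L$. Thus $\|w\|_2^2\le3+8L^2\le d$. Finally, $\theta_H=(0,\sqrt2,0,\dots,0)$ and the other $\theta_h$ vanish.

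### 5.2 The algorithm

We now consider an arbitrary linear MDP. Fix an integer $k\ge1$. The parameters $X,\lambda,R_0,g,m$ and $\eta^{(i)}$ are set in Appendix A.

Every finite subset of $\mathbb R^d$ has a *barycentric spanner*: $d$ of its elements, possibly repeated, that express every element with coefficients in $[-1,1]$ (Awerbuch & Kleinberg, 2008). Fix such a spanner for $\{\phi_h(s,a)\}_a$ at each $(h,s)$. The *spanner action* is a uniformly random one of the corresponding $d$ actions.

Let $\Sigma_h(s)=\mathbb E[\phi_h\phi_h^\top]$ under the spanner action. Rounding the spanner toward zero gives a matrix $M_h(s)\succeq0$ of trace at most $1$, with $\|M_h(s)-\Sigma_h(s)\|\le\lambda/X^4$. It can be logged in $O(d^2\log(X/\lambda))$ bits. When the layer is understood, we drop it and write

$$G(\Lambda,R)=\{s:\operatorname{tr}(\Lambda^{-1}M(s))\le R\}.$$

**Main algorithm: `Explore`.** For each $h<H$ we build an exploration policy $\rho^h$, a matrix $\Lambda_h$ and a set $G_h$. A trajectory *survives* $[\underline h,h)$ if $s_\tau\in G_\tau$ for all $\underline h\le\tau<h$. Define the breakpoints of $h$ by

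$$h_i=1+m^{k-i}\lfloor(h-1)/m^{k-i}\rfloor,\qquad 1=h_0\le h_1\le\dots\le h_k=h .$$

The policy $\rho^h$ follows one *piece* on each nonempty interval $[h_{i-1},h_i)$, and plays the spanner action at layer $h$. Layer $h_i$ has the same breakpoints $h_0,\dots,h_i$ as layer $h$. So only the last nonempty piece is new.

1. For $h=1,\dots,H-1$:
   - If $h>1$, let $[h_{i-1},h_i)$ be the last nonempty interval. Build its piece by `Refresh` with accuracy $\eta^{(i)}$, using the earlier pieces as the roll-in policy.
   - Deploy $\rho^h$ and log $M_h(s_h)$. Let $\Lambda_h$ be $\lambda I$ plus the average log, and set $G_h=G(\Lambda_h,R_0)$.
2. Run `Plan` on $[1,H)$ with the true rewards, and output its policy.

**`Plan`.** The input is an interval $[\underline h,h)$, a terminal function $V_h:\mathcal S\to[0,1]$, and kept sets $G'_\tau\subseteq G_\tau$, which equal $G_\tau$ by default. For $\tau=h-1,\dots,\underline h$:

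1. Deploy $\rho^\tau$ and log a rounding of $\phi_\tau(s_\tau,a_\tau)V_{\tau+1}(s_{\tau+1})$. Let $y$ be the average log.
2. Let $\pi_\tau(s)$ maximize $\langle\phi_\tau(s,a),\Lambda_\tau^{-1}y\rangle$ over $a$. On $G'_\tau$, let $V_\tau(s)$ be this maximum clipped to $[0,1]$. Elsewhere let $V_\tau=0$.

Many terminal functions can share the same deployments. With the true rewards, we start from $V_H=\max_ar_H$, regress $V_{\tau+1}/H$ and rescale, add $r_\tau$ before maximizing, and clip to $[0,H]$.

**`Split`.** This routine works at one layer, and sees states only through $M(s)$. It receives a measure $\mathcal D$ with $|\mathcal D|\le1$, and numbers $C\ge1$ and $\eta\in(0,1)$. It may *query* a set $A$, and then receives a measure $y_A$ supported on $A$. Put

$$n_k=1,\qquad \eta_j=\frac{\eta}{4kn_j},\qquad n_{j-1}=\Big(\frac{4C}{\eta_j}\Big)^2\qquad(j=k,\dots,1).$$

A *cell* $(A,\Lambda,j)$ consists of a set, a matrix and a level. We start with $(\mathcal S,\lambda I,k)$. Cells of level $0$ are called leaves, and do nothing. In each round, every other cell does the following.

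1. While some $\Gamma\succeq\Lambda$ satisfies
$$\log\det\Gamma-\log\det\Lambda\le2g^{j-1}\quad\text{and}\quad\mathcal D(A\cap G(\Gamma,2d))\ge1/n_{j-1},$$
remove $A'=A\cap G(\Gamma,2d)$ from $A$. Create the cell $(A',2d\Lambda,j-1)$, which starts in the next round.
2. Query $A$. If $|y_A|\le\eta_j$, discard the cell. Otherwise update $\Lambda\leftarrow\Lambda+\bar M_A$, where $\bar M_A=\int M\,dy_A/|y_A|$.

When only leaves remain, return $\Lambda^*=\lambda I+\sum_A\int M\,dy_A$, where the sum is over all queries.

**`Refresh`.** The input is an interval $[\underline h,h)$, a roll-in policy $\pi_0$ on $[1,\underline h)$ and an accuracy $\eta$. If $h-\underline h\le2$, return the policy that always plays the spanner action. Otherwise put $R'=120d(2d)^k/\eta$, and call `Split` twice with accuracy $\eta/4$.

A query $A$ is answered by running `Plan` from layer $\underline h$ with terminal function $\mathbb 1_A$. This gives a policy $\pi_A$. Let $x_A$ be the law of the terminal state under $\pi_0\circ\pi_A$, restricted to trajectories that stay in the kept sets. One more deployment gives an empirical version $y_A$ of $x_A|_A$.

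1. Run `Split` at layer $h-2$ with $C=d\sqrt{2R_0}$. Take $\mathcal D$ to be the empirical law of $s_{h-2}$ under $\rho^{h-3}$. Call the output $\Lambda'$, and let $\nu'=\sum_Ax_A|_A$.
2. Run `Split` at layer $h-1$ with $C=d\sqrt{2R'X^3}$, and with the kept set at layer $h-2$ reduced to $G_{h-2}\cap G(\Lambda',R')$. Take $\mathcal D$ to be an empirical version of $(\nu')^+/X^3$. Call the output $\Lambda''$, and let $\nu''=\sum_Ax_A|_A$.
3. Return the policy that follows a uniformly random $\pi_A$ from step 2, and plays the spanner action at layer $h-1$.

Here $\nu^+$ is the measure of the next state when the spanner action is played from $\nu$. Each $\mathcal D$ takes one deployment. For the second, we rerun the policies of step 1 and then play the spanner action.

## 6 Analysis

**Theorem 5.** *Let $t\ge32$ be a power of two with $t^{11}+2\le d$. Let $8\le H\le2^t$, $1\le b\le2^t$ and $L=\min\{t,\lfloor H/4\rfloor\}$. Suppose that on every $\mathcal M_u$, a $(K,N,b)$-learner with $K\ge1$ returns a $1/2$-optimal policy with probability at least $1/2$. Then*

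$$NK+1\ \ge\ \frac18\,t^{\,\log L/\log(2+2K/H)} .$$

**Theorem 6.** *For every integer $k\ge1$ there is a constant $X_0(k)$ with the following property. Let $\epsilon,\delta\in(0,1)$ and $X=\max\{dH/\epsilon,X_0(k)\}$. On any MDP satisfying Assumption 3, `Explore` returns an $\epsilon$-optimal policy with probability at least $1-\delta$. It is a $(K,N,b)$-learner with*

$$K=O_k\big(H(dH\log X)^{1/k}\big),\qquad N=X^{O_k(1)}\log(2/\delta),\qquad b=O_k(d^2\log X).$$

To obtain Theorem 1, take $d=H$ and the largest admissible $t$. For large $H$ we have $L=t=\Theta(H^{1/11})$, and the conditions on $H$ and $b$ hold. Theorem 5 then gives

$$\log\big(8(NK+1)\big)\cdot\log(2+2K/H)\ \ge\ (1-o(1))\,\frac{\log^2H}{121},$$

which implies both bounds in Theorem 1.

Theorem 6 is proved in the appendix. The rest of this section proves Theorem 5.

**Capped MDPs.** Let $J=\lceil2K/H\rceil$ and $\Delta=t^{-\log L/\log(J+1)}$. For $0\le i\le K$, define

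$$e_h^i=\Big\lfloor\frac{J(L+1-h)+i}{J+1}\Big\rfloor,\qquad D_h^i=\min\{L,\max\{0,e_h^i\}\},\qquad F_i=L+1+\lfloor i/J\rfloor .$$

These definitions give

$$e_h^{i+1}=e_{h+1}^i+1,\qquad e_h^i\ge0\ \text{ for }h\le F_i,\qquad F_i\le 3H/4+1\le H-1.\tag{2}$$

Let $U^i=(u_{h,j}:j\le D_h^i)$. This collection grows with $i$. We think of it as what the learner may know after $i$ deployments.

For caps $D=(D_h)$, let $\mathcal M_u[D]$ be obtained from $\mathcal M_u$ by replacing every $\mathcal P_{h,j}$ with $\mathcal P_{h,\min\{j,D_h\}}$, including the initial law. Let $\mathcal M_u^i$ be $\mathcal M_u[D^i]$ with all states after layer $F_i$ replaced by $\dagger$.

The first lemma says that a bounded log cannot detect an unknown planted symbol. For a menu $f$, put $Y_\sigma(f)=q\,\mathbb 1\{f(\sigma)=0\}-1$. A menu with $\sigma$ planted has density $1+Y_\sigma$ with respect to a uniform menu.

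**Lemma 7.** *Let $\mathcal G(z\mid f)\ge0$ satisfy $\sum_z\mathcal G(z\mid f)\le1$ for all $f$, and $\sum_z\max_f\mathcal G(z\mid f)\le2^b$. For a uniform symbol $\sigma$ and a uniform menu $f$,*

$$\mathbb E_\sigma\sum_z\big|\mathbb E_f[Y_\sigma(f)\,\mathcal G(z\mid f)]\big|\le2q\sqrt{r/W}.$$

*Proof.* Let $\varsigma_{z,\sigma}\in\{\pm1\}$ be the sign of the inner expectation, and put $\bar Y_z=W^{-1}\sum_\sigma\varsigma_{z,\sigma}Y_\sigma$. The left side equals $\mathbb E_f\sum_z\mathcal G(z\mid f)\bar Y_z(f)$. Since $r$ is even, Hölder's inequality bounds it by

$$\Big(\mathbb E_f\sum_z\mathcal G(z\mid f)\,\bar Y_z^r\Big)^{1/r}\le2^{b/r}\max_z\big(\mathbb E_f\bar Y_z^r\big)^{1/r}.$$

The $Y_\sigma$ are centered and $r$-wise independent, and each lies in an interval of length $q$. So the $r$-th moment is the same as for fully independent variables. For those, Hoeffding's inequality gives $\Pr[|\bar Y_z|>y]\le2e^{-2Wy^2/q^2}$. Integrating,

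$$\mathbb E\bar Y_z^r\le2\,(r/2)!\,\big(q^2/(2W)\big)^{r/2}\le(q^2r/W)^{r/2}.$$

Finally, $2^{b/r}\le2$. ∎

**Lemma 8.** *For $i<K$, the MDP $\mathcal M_u^i$ depends on $u$ only through $U^{i+1}$.*

*Proof.* The capped laws of the states depend only on $U^i$. It remains to consider the score at a layer $h$ with $h+1\le F_i$. Write $D=D_{h+1}^i$. All scores $\ell\ge D+1$ lead to the same law $\mathcal P_{h+1,D}$. So only the $T_j$ with $j\le\min\{L,D+1\}$ affect the transition, and $T_j$ depends only on $u_{h,\le j}$. By (2), $\min\{L,D+1\}=D_h^{i+1}$. ∎

**Lemma 9.** *For every $u$, every $i\le K$ and every policy, $\Pr[s_{F_i+1}\neq\dagger]\le\Delta$ in $\mathcal M_u[D^i]$.*

*Proof.* Let $j_h\le D_h^i$ be the number of symbols planted in $s_h$, and let $\ell_h$ be the score at layer $h$. Call step $h$ *lucky* if $s_h\ne\dagger$ and $\ell_h>j_h$.

Condition on everything before the menus of $s_h$ are drawn. If $j_h=L$, the step is not lucky. Otherwise the match length is at most $j_h$ unless $f_{j_h+1}(u_{h,j_h+1})=0$, which has probability $1/q$. By (1), the score exceeds the match length with probability at most $L\beta$. So, given the past, an interval of at most $L$ steps contains a lucky step with probability at most

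$$L/q+L^2\beta\le L^3t/q\le1/t .$$

Suppose that $D_h^i<L$ and that no step in $[h,h+D_h^i]$ is lucky. Then each of these steps kills the trajectory or lowers the number of planted symbols. Hence $s_{h+D_h^i+1}=\dagger$.

We now find many disjoint intervals of this form. Let $\kappa=\lfloor\log L/\log(J+1)\rfloor$. For $0\le n\le\kappa$, put $\tau_n=F_i+1-(J+1)^n$, so that $2\le\tau_n\le F_i$. Since $L+1+i/J<F_i+1$,

$$0\le e_{\tau_n}^i<\frac{J}{J+1}(J+1)^n<L .$$

It follows that $D_{\tau_n}^i<L$ and $\tau_n+D_{\tau_n}^i<F_i+1-(J+1)^{n-1}$. The right side equals $\tau_{n-1}$ when $n\ge1$. So the $\kappa+1$ intervals $[\tau_n,\tau_n+D_{\tau_n}^i]$ are disjoint, lie in $[1,F_i]$, and have at most $L$ steps each. If $s_{F_i+1}\ne\dagger$, each contains a lucky step. This has probability at most $t^{-(\kappa+1)}\le\Delta$. ∎

**Lemma 10.** *Fix $i\le K$, the value of $U^i$, and an experiment whose logger has size at most $b$. Draw the other symbols of $u$ independently and uniformly. The expected TV distance between the laws of the log in $\mathcal M_u$ and in $\mathcal M_u^i$ is at most $2\Delta$.*

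*Proof.* Lower the caps from $(L,\dots,L)$ to $D^i$, one unit at a time. This takes at most $HL$ steps. Consider a step that lowers the cap at layer $h$ from $j$ to $j-1$. The symbol $\sigma=u_{h,j}$ is not in $U^i$. Fix all other symbols, so that $\sigma$ is still uniform.

Let $\mathcal E$ be the event that $s_h\ne\dagger$ and that, before capping, at least $j$ symbols are to be planted in $s_h$. This event is determined before the menus of $s_h$ are drawn. The two MDPs differ only on $\mathcal E$. There, the menu $f_j$ of $s_h$ has density $1+Y_\sigma$ in the first MDP and $1$ in the second.

The only other place where $\sigma$ appears is the law of the score at layer $h$. (If $h=H$, draw a score and ignore it.) With $T_0=1$ and $T_{L+1}=0$, that law is

$$\Pr[\ell_h=\ell\mid s,p]=T_\ell-T_{\ell+1}=\sum_c\alpha_{\ell,c}(\sigma)\,\psi^c(s,p),\qquad|\alpha_{\ell,c}(\sigma)|\le1 .$$

Here $\psi^c\in\{0,1\}$ ranges over the constant $1$ and the coordinates of $\psi_1,\dots,\psi_L$. Define

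$$\mathcal G_{\ell,c}(z\mid f)=\mathbb E\big[\mathbb 1_{\mathcal E}\,\psi^c(s_h,a_h)\,\mathcal L(z\mid\xi)\big],$$

where the trajectory $\xi$ is generated with the $j$-th menu of $s_h$ set to $f$ and the score $\ell_h$ set to $\ell$. This function does not depend on $\sigma$, and it satisfies the hypotheses of Lemma 7.

The probabilities of the log $z$ in the two MDPs differ by

$$\sum_{\ell,c}\alpha_{\ell,c}(\sigma)\,\mathbb E_f[Y_\sigma(f)\,\mathcal G_{\ell,c}(z\mid f)] .$$

There are $(L+1)(1+Lq^2)\le4t^{12}$ terms. By Lemma 7, the expected TV distance for this step is at most $4t^{17}\sqrt{r/W}$.

Now sum over the steps, using $H\le2^t$, $r\le2^{t+1}$, $W=t^{5t}$ and $t\ge32$. The total is at most

$$2^{1.5t+2.5}\,t^{18-2.5t}\le t^{18.5-2.2t}\le t^{-t}\le\Delta .$$

By Lemma 9, passing from $\mathcal M_u[D^i]$ to $\mathcal M_u^i$ costs at most another $\Delta$. ∎

**Proof of Theorem 5.** Draw $u$ uniformly. In the *real run*, all deployments use $\mathcal M_u$. In the *ideal run*, deployment $i+1$ uses $\mathcal M_u^i$. By Lemma 8, the ideal history after $i$ deployments is a function of $U^i$ and independent randomness. Given this history and $U^i$, the other symbols are therefore independent and uniform.

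Couple the two runs until their logs first differ. Lemma 10 applies to each experiment chosen in the ideal run. So the runs differ with probability at most $2NK\Delta$.

Now pair the output policy of the ideal run with the one-bit logger $\mathbb 1\{s_H\ne\dagger\}$. In $\mathcal M_u^K$ this log is always $0$, because $F_K<H$. By Lemma 10 with $i=K$, the expected value of this policy in $\mathcal M_u$ is at most $2\Delta$.

The output of the real run thus has expected value at most $2(NK+1)\Delta$. The optimal value is $1$, so the hypothesis makes this expectation at least $1/4$. The theorem follows from $J+1\le2+2K/H$. ∎

## 7 Conclusion

The guarantee of $H$ deployments for linear MDPs depends on what the learner is allowed to keep. With polynomial logs and samples, and with $d=H$, every exponent of $H$ above one is achievable, while $\tilde O(H)$ is not.

Three questions remain. The degree of our sample bound grows at least exponentially in $1/\alpha$, while the lower bound forces only linear growth. Our algorithm is not locally private. Finally, we do not know whether the lower bound persists with polynomially many actions.

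## References

Anonymous. Deployment efficient reward-free exploration with linear function approximation. Manuscript under double-blind review, n.d.

B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*, 2008.

I. Barnea, O. Levy, and Y. Mansour. The horizon threshold in cooperative multi-agent reward-free exploration. arXiv:2602.01453, 2026.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.

Y. Dagan and V. Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. *STOC*, 2020.

I. Diakonikolas, D. Kane, and C. Tzamos. Forster decomposition and learning halfspaces with noise. *NeurIPS*, 2021.

J. Huang, J. Chen, L. Zhao, T. Qin, N. Jiang, and T.-Y. Liu. Towards deployment-efficient reinforcement learning: Lower bound and optimality. *ICLR*, 2022.

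I. Issa, A. Wagner, and S. Kamath. An operational approach to information leakage. *IEEE Transactions on Information Theory*, 2020.

C. Jin, Z. Yang, Z. Wang, and M. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

E. Johnson, C. Pike-Burke, and P. Rebeschini. Sample-efficiency in multi-batch reinforcement learning: The need for dimension-dependent adaptivity. arXiv:2310.01616, 2023.

S. Kasiviswanathan, H. Lee, K. Nissim, S. Raskhodnikova, and A. Smith. What can we learn privately? *SIAM Journal on Computing*, 2011.

Z. Liang, H. Zhang, and L. Xue. Provably efficient federated reinforcement learning with linear function approximation and logarithmic communication cost. arXiv:2609.00193, 2026.

P. Luyo, E. Garcelon, A. Lazaric, and M. Pirotta. Differentially private exploration in reinforcement learning with linear representation. arXiv:2112.01585, 2021.

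N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.

D. Qiao and Y.-X. Wang. Near-optimal deployment efficiency in reward-free reinforcement learning with linear function approximation. arXiv:2210.00701, 2022.

S. Salgia and Y. Chi. The sample-communication complexity trade-off in federated Q-learning. arXiv:2408.16981, 2024.

O. Shamir. Fundamental limits of online and distributed algorithms for statistical learning and estimation. *NeurIPS*, 2014.

## A Parameter Settings and Notations

Lemma 14 provides a constant $\gamma_1=\gamma_1(k)$ that does not depend on $R_0$ or $\lambda$. Put $Q(\eta)=(X/\eta)^{\gamma_1}$ and

$$\eta^{(1)}=\frac{\epsilon}{2(k+1)H^2},\qquad \eta^{(i+1)}=\frac{\eta^{(i)}}{Q(\eta^{(i)})},\qquad R_0=\frac d{\eta^{(k+1)}},\qquad m=\lceil H^{1/k}\rceil .$$

In every call of the algorithm, $R_0$, $R'$, $C$, $n_j$ and $1/\eta_j$ are then $X^{O_k(1)}$, and none depends on $\lambda$.

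Let $\iota(R)=5d^{3/2}\sqrt{R\lambda}$. Choose $\lambda=X^{-\gamma_2}$, with $\gamma_2=\gamma_2(k)$ so large that $2H^2\iota(R_0)\le\epsilon/2$ and, in every call of `Split`,

$$2H\iota(R_0)+\iota(R')\le\eta_1/8.\tag{3}$$

Put $g=\lceil(d\log(1/\lambda))^{1/k}\rceil$. Finally, choose $X_0(k)\ge4$ so that $4kgd\le X^3$ whenever $X\ge X_0(k)$.

A symmetric matrix $\Lambda$ is *accurate* for a measure $\nu$ if $\Lambda-\lambda I$ is within $\lambda/2$, in operator norm, of both $\int\Sigma\,d\nu$ and $\int M\,d\nu$.

**Sampling errors.** Each estimate uses fresh trajectories, and is of one of two kinds.

- It is an average of bounded vectors or matrices. Hoeffding's inequality applies.
- It is an empirical measure, evaluated on intersections of at most $kn_0+1$ halfspaces in the variable $M(s)$. Intersections of $n$ halfspaces in $\mathbb R^p$ have VC dimension $O(pn\log 2n)$ (Blumer et al., 1989). For a class of VC dimension $V$, $O((V+\log(1/\delta'))/\zeta^2)$ samples give uniform error at most $\zeta$ with probability $1-\delta'$.

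We stop the algorithm if it exceeds the counts proved below, so there are $X^{O_k(1)}$ estimates. For any $\gamma_3=\gamma_3(k)$, a batch size $N=X^{O_k(1)}\log(2/\delta)$ therefore makes all sampling errors at most $X^{-\gamma_3}$, with probability at least $1-\delta$. The logs in `Plan` are rounded to the same accuracy. We take $\gamma_3$ large after all other constants are fixed, and work on this event.

## B Technical Lemmas

**Lemma 11.** *Let $\Lambda$ be accurate for a measure $\nu$ at layer $h$. Let $R\ge1$, $s\in G(\Lambda,R)$, $a\in\mathcal A$ and $v:\mathcal S\to[0,1]$.*

*(a) $P_hv(s,a)\le d\sqrt{2R\,\nu^+(v)}+\iota(R)$.*

*(b) Suppose $y$ is within $\lambda$ of $\int\mathbb E[\phi_hv(s_{h+1})\mid s_h]\,d\nu$, where the spanner action is played. Then $|\langle\phi_h(s,a),\Lambda^{-1}y\rangle-P_hv(s,a)|\le\iota(R)$.*

*Proof.* Since $\Lambda\succeq\lambda I/2$, we have $\operatorname{tr}(\Lambda^{-1}\Sigma(s))\le R+1\le2R$. Expanding $\phi_h(s,a)$ in the spanner gives $\|\phi_h(s,a)\|_{\Lambda^{-1}}\le d\sqrt{2R}$.

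Let $w=\mu_h^\top v$. Since $(P_hv)^2\le P_hv$, we have $\|w\|_\Lambda^2\le\nu^+(v)+2\lambda d$. Cauchy–Schwarz gives (a).

For (b), $\|y-\Lambda w\|_2\le\lambda+1.5\lambda\sqrt d$. Hence $\|y-\Lambda w\|_{\Lambda^{-1}}\le2.5\sqrt{2\lambda d}$, and Cauchy–Schwarz applies again. ∎

**Lemma 12.** *Stop all payoffs once a trajectory leaves the kept sets. In this truncated problem, the policy returned by `Plan` is $2H\iota(R_0)$-optimal from every state at layer $\underline h$. With the true rewards, it is $2H^2\iota(R_0)$-optimal.*

*Proof.* Each $\Lambda_\tau$ is accurate for the law of $s_\tau$ under $\rho^\tau$. By Lemma 11(b), each regression has error at most $\iota(R_0)$ at all kept states and all actions. Let $V^*$ be the optimal truncated value, and let $V^\pi$ be that of the returned policy. Backward induction gives

$$V_\tau^*-(h-\tau)\iota(R_0)\le V_\tau\le V_\tau^\pi+(h-\tau)\iota(R_0).$$

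Clipping preserves both inequalities. With the true rewards, the errors are scaled by $H$. ∎

**Lemma 13.** *Let $\mathcal X$ be a family of measures of mass at most $1$. Suppose that every query of `Split` satisfies, for all $x\in\mathcal X$ and all $\Gamma\succ0$,*

$$x(A)\le|y_A|+\eta_1/4,\qquad y_A(G(\Gamma,2d))\le C\sqrt{\mathcal D(A\cap G(\Gamma,2d))}+\eta_1/4.\tag{4}$$

*Then `Split` uses at most $2kg$ rounds and $2kgn_1$ queries, and the sets queried in any one round are disjoint. Moreover, every $x\in\mathcal X$ has mass at most $\eta$ outside $G(\Lambda^*,30d(2d)^k/\eta)$.*

*Proof.* The sets of the current cells are always disjoint. Cells of the same level $j<k$ have disjoint sets at creation, each of $\mathcal D$-mass at least $1/n_j$. So there are at most $n_j$ cells of level $j$.

When a cell $(A,\Lambda,j)$ is created, there is a matrix $\Gamma_0\succeq\Lambda$ with

$$\log\det\Gamma_0-\log\det\Lambda\le2g^j,\qquad\operatorname{tr}(\Gamma_0^{-1}M(s))\le1\quad\text{for all }s\in A.\tag{5}$$

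For the first cell, take $\Gamma_0=I$. For a cell created from $\Gamma$, take $\Gamma_0=2d\Gamma$.

*Number of rounds.* We claim that each update of a level-$j$ cell raises $\log\det\Lambda$ by more than $2g^{j-1}$. Let $\Gamma=\Lambda+\bar M_A$. Since $\operatorname{tr}(\Gamma^{-1}\bar M_A)\le d$, Markov's inequality gives

$$y_A(G(\Gamma,2d))\ge|y_A|/2>\eta_j/2 .$$

By (4) and $\eta_1\le\eta_j$, we get $\mathcal D(A\cap G(\Gamma,2d))>(\eta_j/4C)^2=1/n_{j-1}$. Step 1 of `Split` has ended, so $\Gamma$ must violate the determinant condition there. This proves the claim.

After $p$ updates, $\Lambda\preceq\Gamma_0+\sum\bar M_A$, where each of the $p$ summands has $\operatorname{tr}(\Gamma_0^{-1}\bar M_A)\le1$. So $\log\det\Lambda\le\log\det\Gamma_0+p$. With (5) and the claim, this gives $2pg^{j-1}<2g^j+p$, and hence $p<2g$. Each cell therefore makes at most $2g$ queries. There are $k$ levels above the leaves, so both counts follow.

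*Coverage.* Fix $x\in\mathcal X$. By (4), the discarded sets have total $x$-mass at most $\sum_{j=1}^k2\eta_jn_j=\eta/2$.

Every other state $s$ lies in a leaf $(A,\Lambda,0)$. There, (5) gives $M(s)\preceq\Gamma_0\preceq e^2\Lambda$. Every query that contributed to this $\Lambda$ was made on a set containing $s$. Therefore

$$M(s)\preceq e^2(2d)^k\Big(\lambda I+\sum_{A\ni s}\bar M_A\Big),$$

where the sum is over queries that led to updates. For those queries, (4) gives $x(A)\le2|y_A|$. Integrating over the leaves,

$$\int_{\text{leaves}}M\,dx\preceq15(2d)^k\Lambda^* .$$

By Markov's inequality, the leaves have $x$-mass at most $\eta/2$ outside $G(\Lambda^*,30d(2d)^k/\eta)$. ∎

## C Missing Lemmas and Proofs

### C.1 Statement and Proof of Lemma 14

**Lemma 14.** *`Refresh` uses $O(kg(h-\underline h))$ deployments. Its output $\rho$ satisfies, for every Markov policy $\pi$ and every $v:\mathcal S\to[0,1]$,*

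$$\mathbb E_{\pi_0\circ\pi}\big[v(s_h)\,\mathbb 1\{\text{survive }[\underline h,h)\}\big]\le\eta+(X/\eta)^{\gamma_1}\,\mathbb E_{\pi_0\circ\rho}[v(s_h)] ,$$

*where $\gamma_1$ depends only on $k$.*

*Proof.* Expanding a feature in the spanner shows that $P_\tau(\cdot\mid s,a)$ is at most $d$ times the next-state law under the spanner action. This settles the case $h-\underline h\le2$, with coefficient $d^2$. Assume now that $h-\underline h\ge3$.

In each call of `Split`, let $\mathcal X$ consist of the laws of the terminal state under $\pi_0\circ\pi$, for Markov $\pi$, restricted to trajectories that stay in the kept sets. The first inequality in (4) follows from Lemma 12, (3) and the bound on sampling errors.

We also need a bound on total mass. Take a spanner of all features at a layer $\tau$. It shows that every $P_\tau(\cdot\mid s,a)$ is dominated by one fixed sum of $d$ probability measures. The sets queried in a round are disjoint, so

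$$\sum_{A\text{ queried in one round}}x_A(A)\le d.\tag{6}$$

*First call.* The trajectories counted by $\mathcal X$ have $s_{h-3}\in G_{h-3}$. By Lemma 11(a), for all $x\in\mathcal X$ and all sets $B$,

$$x(B)\le d\sqrt{2R_0\Pr\nolimits_{\rho^{h-3}}[s_{h-2}\in B]}+\iota(R_0).$$

With (3) and the bound on sampling errors, this gives the second inequality in (4). By Lemma 13, each $x\in\mathcal X$ has mass at most $\eta/4$ outside $G(\Lambda',R')$.

By (6), $|\nu'|\le2kgd\le X^3/2$. So $\int M\,d\nu'$ and $\int\Sigma\,d\nu'$ differ by at most $\lambda/8$, and $\Lambda'$ is accurate for $\nu'$. Also, the measure $\mathcal D$ of the second call has mass at most $1$.

*Second call.* The trajectories counted by $\mathcal X$ now have $s_{h-2}\in G(\Lambda',R')$. By Lemma 11(a),

$$x(B)\le d\sqrt{2R'\,(\nu')^+(B)}+\iota(R').$$

So (4) holds with $C=d\sqrt{2R'X^3}$. As before, each $x\in\mathcal X$ has mass at most $\eta/4$ outside $G(\Lambda'',R')$, and $\Lambda''$ is accurate for $\nu''$.

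This value of $C$ involves neither $R_0$ nor $\lambda$, and $2kg\le X^3$. By Lemma 13, the second call makes $n\le(X/\eta)^{O_k(1)}$ queries, with an exponent that depends on $k$ alone.

*Conclusion.* Under $\pi_0\circ\pi$, the probability of surviving while $s_{h-2}\notin G(\Lambda',R')$ or $s_{h-1}\notin G(\Lambda'',R')$ is at most $\eta/2$. Write $\bar v=\mathbb E_{\pi_0\circ\rho}[v(s_h)]$. The definition of $\rho$ gives $(\nu'')^+(v)\le n\bar v$. By Lemma 11(a), the left side in the lemma is at most

$$\frac\eta2+\iota(R')+\sqrt{2d^2R'n\bar v}\ \le\ \eta+\frac{2d^2R'n}{\eta}\,\bar v .$$

Here we used $\iota(R')\le\eta/4$ and $\sqrt y\le\eta/4+y/\eta$. The last coefficient is at most $(X/\eta)^{\gamma_1}$ for a suitable $\gamma_1(k)\ge2$. Each round of `Split` takes at most $h-\underline h$ deployments, which gives the stated count. ∎

### C.2 Proof of Theorem 6

**Optimality.** Fix a Markov policy $\pi$ and a layer $h<H$, with breakpoints $h_0,\dots,h_k$. Let

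$$v_i(s)=\Pr\nolimits_\pi\big[\text{survive }[h_i,h)\text{ and }s_h\notin G_h\ \big|\ s_{h_i}=s\big],\qquad z_i=\mathbb E_{\rho^h}[v_i(s_{h_i})].$$

Lemma 14 gives $z_{i-1}\le\eta^{(i)}+Q(\eta^{(i)})z_i$. For an empty interval this is trivial. Since $\Lambda_h\succeq\mathbb E_{\rho^h}[M_h(s_h)]$, Markov's inequality gives $z_k\le d/R_0=\eta^{(k+1)}$. Unrolling the recursion,

$$z_0\le(k+1)\eta^{(1)}=\frac{\epsilon}{2H^2}.$$

The quantity $z_0$ is the probability that $\pi$ first leaves the sets $G_\tau$ at layer $h$. Summing over $h$, we see that truncation lowers the value of any Markov policy by at most $\epsilon/2$. It never raises a value. By Lemma 12, the output policy is $\epsilon/2$-optimal in the truncated problem. It is therefore $\epsilon$-optimal in the original MDP.

**Resources.** A piece on $[h_{i-1},h_i)$ has length less than $m^{k-i+1}$. Its right endpoint exceeds $1$ and is congruent to $1$ modulo $m^{k-i}$. So at most $H/m^{k-i}$ pieces are built for each $i$, and all pieces together have length at most $kmH$.

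By Lemma 14, building them takes $O(k^2gmH)$ deployments. Estimating the $\Lambda_h$ and the final planning take at most $2H$ more. Hence $K=O_k(H(dH\log X)^{1/k})$. The bound on $N$ was given in Appendix A. Each log is one rounded matrix or vector and at most one further bit, so $b=O_k(d^2\log X)$. ∎
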